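# The Stable Fixed Points of Covered Horn Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fixed point of the immediate consequence operator of a Horn logic program is stable, in the sense of Lyapunov, if all interpretations sufficiently near it stay near it under iteration. We ask whether stability can be decided from the program. We treat finite programs that are *covered*, meaning that every variable in the body of a clause occurs in its head. Suppose that the base has a single unary function symbol and only unary predicates. We prove that a fixed point is then stable exactly when every atom lies in a finite set of atoms whose truth values preserve themselves. It follows that the stable fixed points of such a program form a deterministic Büchi language, and that it is PSPACE-complete to decide whether its least Herbrand model is stable, or whether some fixed point is. For these programs, stability of the least model is also equivalent to its continuity under vanishing sequences of added ground facts. Finally, both decision problems become undecidable once we allow a second function symbol, a function symbol of higher arity, or binary predicates.

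## 1. Introduction

A knowledge base is seldom correct in every detail. When its rules are applied repeatedly, a mistake about a very complicated fact may eventually produce a mistake about a simple one. It is therefore useful to know which models of a program are safe from this effect.

Fitting [5] and Nienhuys-Cheng [11] studied metrics on Herbrand interpretations. Ma, Sui and Xu [9] used the metric given by the depth of atoms to define Lyapunov stability for the fixed points of a Horn logic program. They assumed that every term in the body of a clause occurs in its head. Under this assumption they proved that all fixed points are stable and that least models commute with limits of programs, and they suggested that these two properties are connected.

Their assumption is not necessary for stability. It excludes, for instance, $p(x)\leftarrow p(f(x))$, a clause that causes instability in some programs and not in others. This leads to our problem: *Can one decide from a Horn logic program whether its least Herbrand model is stable, and can one describe all its stable fixed points?*

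We settle the decision problem for finite covered programs, for every finite set of function symbols and every bound on the arity of predicates. Apart from the function-free case, it is decidable precisely for the kind of base used in the examples of [9], with one unary function symbol and unary predicates. In that case we also describe all stable fixed points.

Programs over such a base are known from temporal deductive databases [3]. They include all monotone one-sided cellular automata with state set $\{0,1\}^k$. The closest decidability results we know concern one-dimensional monotone automata with linearly ordered states. Gal'perin characterized those that erase every finite island, and Gács and Törmä characterized those that do so under random noise (see [6] for both). Those results concern different properties of a constant configuration. Here the states are partially ordered, and the fixed point need not even be periodic.

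Our description uses finite forms of the unfounded sets of [15] and the trap spaces of [13]. It is immediate that these certify stability. The main point is the converse, which we prove when the dependency graph has no infinite family of disjoint rays. With two unary function symbols the converse fails. The existence of the certificates is still decidable there, by Rabin's theorem [12], but we show that stability is not.

Section 2 contains the definitions, and section 3 gives two examples. In section 4 we characterize stability and derive the positive results. In section 5 we prove undecidability for all larger bases.

We write $\Pi$ for a program, $A$ for a ground atom, $I,J$ for interpretations and $v$ for a ground term. The word "stable" always refers to Lyapunov stability, never to the stable model semantics.

## 2. The basic definitions

A *base* consists of finitely many constants (at least one) and finitely many function and predicate symbols of positive arity. $HB$ is its set of ground atoms, and an *interpretation* is a subset of $HB$. A *program* $\Pi$ is a finite set of clauses $A\leftarrow A_1,\dots,A_k$ with $k\ge0$. A *ground clause* is a ground instance of a clause of $\Pi$.

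Let $T(I)$ be the set of heads of the ground clauses whose bodies are contained in $I$. This monotone operator is called $f_\Pi$ in [9]. Its least fixed point is the least Herbrand model $M=M(\Pi)=\bigcup_tT^t(\emptyset)$ [14].

**Definition 2.1.** A program is *covered* if every variable in the body of a clause occurs in the head. Each ground atom $A$ then heads finitely many ground clauses, and $N(A)$ denotes the finite set of their body atoms. The *dependency graph* has an edge from $A$ to each member of $N(A)$. A *ray* is an infinite directed path without repeated atoms.

All programs below are covered. For $I\ne J$, let $d(I,J)=2^{-n}$, where $n$ is the least depth of an atom on which $I$ and $J$ differ.

**Definition 2.2.** ([9]) A fixed point $J$ of $T$ is *stable* if for every $\epsilon>0$ there is $\delta>0$ such that $d(I,J)<\delta$ implies $d(T^t(I),J)<\epsilon$ for all $t$.

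Call an atom $A$ *$J$-stable* if there is a finite $G\subseteq HB$ such that, whenever $I$ agrees with $J$ on $G$, all the iterates $T^t(I)$, $t\ge0$, agree with $J$ on $A$. There are finitely many atoms of each depth, so $J$ is stable iff every atom is $J$-stable.

**Definition 2.3.** A *trap* of a fixed point $J$ is a finite set $C\subseteq HB$ such that, whenever $I$ agrees with $J$ on $C$, so does $T(I)$.

A finite union of traps is a trap, and every atom in a trap is $J$-stable. Under the assumption of [9], the atoms of depth at most $n$ form a trap of every fixed point.

Fix a fixed point $J$. For $X\subseteq HB$, let $D(X)$ be the set of atoms on which $T(I)$ agrees with $J$ for every $I$ that agrees with $J$ on $X$. This is an analogue of the forcing sets of [6]. A finite set $C$ is a trap iff $C\subseteq D(C)$.

**Lemma 2.4.**

(a) $D$ is monotone, and $A\in D(X)$ iff $A\in D(X\cap N(A))$. If $N(A)\subseteq X$, then $A\in D(X)$.

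(b) $A$ is $J$-stable iff there is a finite $G$ with $A\in D^t(G)$ for all $t\ge0$.

*Proof.* Part (a) holds because the value of $T(I)$ on $A$ depends only on $I\cap N(A)$.

For (b), put $X^-=J\cap X$ and $X^+=J\cup(HB\setminus X)$. Then $I$ agrees with $J$ on $X$ iff $X^-\subseteq I\subseteq X^+$. By monotonicity $T^t(X^-)\subseteq J\subseteq T^t(X^+)$, and the atoms on which $T^t(I)$ agrees with $J$ for all such $I$ form the set
$$X_t=T^t(X^-)\cup\bigl(HB\setminus T^t(X^+)\bigr).\tag{2.1}$$
In particular $X_1=D(X)$. Since $(X_t)^-=T^t(X^-)$ and $(X_t)^+=T^t(X^+)$, we get $X_{t+1}=D(X_t)$. Hence $X_t=D^t(X)$, which proves (b). ∎

If $\Pi$ has no facts and $J=M=\emptyset$, the lemma can be expressed by a game. In each round, Prover chooses a ground clause whose head is the current atom, and Refuter chooses one of its body atoms as the next atom. Refuter wins the *$t$-round game with target $G$* if Prover cannot move in some round, or if the atom reached after exactly $t$ rounds lies in $G$.

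By induction on $t$, Refuter has a winning strategy from $A$ iff $A\in D^t(G)$. So $A$ is $\emptyset$-stable iff one finite target lets her win for every $t$, with a strategy that may depend on $t$. In particular, $A$ is $\emptyset$-stable if she can force, within a bounded number of rounds, an atom that is $\emptyset$-stable or heads no ground clause.

## 3. The traps of Horn logic programs

The natural candidate for a characterization is the following statement.

$(3.1)$ A fixed point $J$ is stable iff every ground atom lies in a trap of $J$.

Our first example shows that it can fail. We omit the parentheses of unary function symbols.

**Example 3.1.** Take a constant $a$, unary function symbols $f,\ell$, and the program $\Pi$ with clauses
$$p(x)\leftarrow p(fx),q(x);\qquad q(fx)\leftarrow q(x);\qquad q(\ell x)\leftarrow p(\ell\ell x).$$
In the $t$-round game from $p(\ell v)$, let Refuter take the first body atom $\lfloor t/2\rfloor$ times and then the second. The game ends at $p(\ell v)$, $q(\ell v)$ or $q(f\ell v)$, so $p(\ell v)$ is $\emptyset$-stable. From any other atom she can force an atom of this form, or $q(a)$, in a bounded number of rounds. Thus $M=\emptyset$ is stable.

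However, a trap containing $p(\ell^ja)$, with $j\ge1$, must by finiteness contain some $q(f^k\ell^ja)$. It then contains $q(\ell^ja)$ and $p(\ell^{j+1}a)$. Hence no trap contains $p(\ell a)$.

The limit property of [9] fails as well. Let $F_n$ be the set of atoms with exactly $n\ge1$ occurrences of function symbols, regarded as facts. Every maximal play from $p(\ell a)$ is infinite and repeats no atom, so it meets $F_n$. By König's lemma, $p(\ell a)\in M(\Pi\cup F_n)$ for all $n$, although the set-theoretic limit of $\Pi\cup F_n$ is $\Pi$.

In the second example, traps and stability go together.

**Example 3.2.** Suppose that a predicate $g$ occurs only in the clauses
$$g(x)\leftarrow g(fx);\qquad g(x)\leftarrow h(x).$$
Let $J$ be a fixed point and $a$ a constant, and suppose that every $h(f^na)$ lies in a trap of $J$.

If $h(f^na)\in J$, then $g(a),\dots,g(f^na)$ belong to $J$, and adding them to a trap containing $h(f^na)$ gives a trap. So if this happens for infinitely many $n$, every $g(f^na)$ is true and lies in a trap.

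Otherwise there is $m$ such that $h(f^na)\notin J$ for all $n\ge m$. Changing $J$ only at $g(f^{m+t}a)$ then changes the value of $g(f^ma)$ at time $t$. So $g(f^ma)$ is not $J$-stable.

## 4. The main theorems

We first show that the atoms lying in no trap carry an acyclic system of dependencies. The argument is a compactness version of the usual construction of positional strategies in reachability games.

**Lemma 4.1.** Let $J$ be a fixed point of a covered program, and let $U$ be the set of atoms lying in no trap of $J$. There are sets $S(A)\subseteq N(A)\cap U$, for $A\in U$, such that:

(i) $S(A)$ meets every $X$ with $A\in D(X)$;

(ii) the graph $\Gamma$ on $U$ with edges from $A$ to the members of $S(A)$ has no directed cycle.

*Proof.* Put $W=HB\setminus U$. Every nonempty finite $F\subseteq U$ contains an atom outside $D(W\cup F)$. Otherwise, take a trap $C$ containing the finite set $W\cap\bigcup_{A\in F}N(A)$. By lemma 2.4(a), $C\cup F$ would be a trap, contrary to $F\subseteq U$.

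Applying this observation repeatedly, we list $F$ as $A_1,\dots,A_k$ so that $A_i\notin D(W\cup\{A_i,\dots,A_k\})$. Put
$$S_F(A_i)=N(A_i)\setminus\bigl(W\cup\{A_i,\dots,A_k\}\bigr).$$
If $X$ misses $S_F(A_i)$, then $X\cap N(A_i)\subseteq W\cup\{A_i,\dots,A_k\}$, so $A_i\notin D(X)$. Every edge from $A_i$ to $S_F(A_i)$ either leaves $F$ or leads to an earlier atom of the list. Thus these edges form no cycle.

Let $F$ run through an increasing sequence of finite sets with union $U$. Each $N(A)$ is finite, so along a diagonal subsequence every $S_F(A)$ is eventually constant. Call its final value $S(A)$. Property (i) is inherited. A cycle of $\Gamma$ would already be a cycle for a single $F$, so (ii) holds too. ∎

**Theorem 4.2.** Let $\Pi$ be a covered program whose dependency graph has no infinite family of pairwise disjoint rays. Then $(3.1)$ holds for every fixed point of $\Pi$.

*Proof.* If every atom lies in a trap, then $J$ is stable. Conversely, suppose that $J$ is stable and $U\neq\emptyset$, and take $\Gamma$ from lemma 4.1.

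Let $A\in U$. By lemma 2.4 there is a finite $G$ with $A\in D^t(G)$ for all $t$. Applying (i) $t$ times gives a path of length $t$ in $\Gamma$ from $A$ to $G$. Since $G$ is finite, some $A'\in U$ is the endpoint of arbitrarily long paths from $A$.

The paths from $A$ that can be continued to $A'$ thus form an infinite, finitely branching tree. By König's lemma and (ii), $\Gamma$ has a ray starting at $A$ such that $A'$ can be reached from each of its atoms.

Choose $A_0\in U$, put $A_{i+1}=A_i'$, and let $R_i$ be the ray obtained for $A_i$. Suppose that $R_i$ and $R_j$, with $i<j$, share an atom. From this atom we can take one step along $R_i$, continue to $A_{i+1},\dots,A_j$, and return to it along $R_j$. This contradicts (ii). So $R_0,R_1,\dots$ are pairwise disjoint, contrary to the hypothesis. ∎

Call a program *unary* if its base has exactly one function symbol $f$, and $f$ and all predicates are unary. The atoms $p(f^nc)$, with $p$ a predicate and $c$ a constant, form *column $n$*. Let $B_n$ be the union of columns $0,\dots,n$. Read column by column, an interpretation is an infinite word over a finite alphabet.

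Let $r\ge1$ bound the number of occurrences of $f$ in any atom of a covered unary program. Then:

$(4.1)$ If $A$ is in column $n$, then $N(A)$ lies in columns $0,\dots,r$ and $n-r,\dots,n+r$.

Given finitely many disjoint rays, choose $n$ so that they all start in $B_n$. Each of them meets $B_{n+r}\setminus B_n$, whose size does not depend on $n$. So the number of disjoint rays is bounded, and *theorem 4.2 applies to every covered unary program*.

**Theorem 4.3.** For covered unary programs:

(a) the set of stable fixed points is accepted by a deterministic Büchi automaton, computable from the program;

(b) it is PSPACE-complete to decide whether there is a stable fixed point;

(c) it is PSPACE-complete to decide whether the least Herbrand model is stable.

*Proof.* We claim that a fixed point $J$ is stable iff there are integers $r=m_1<m_2<\cdots$, called *marks*, and a set $X\subseteq HB$ such that each
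$$C_i=B_{m_i}\cup(X\cap B_{m_{i+1}})$$
is a trap. This condition is clearly sufficient. If $J$ is stable, theorem 4.2 lets us choose successively a trap $C_i\supseteq B_{m_i}$ and a mark $m_{i+1}>m_i$ with $C_i\subseteq B_{m_{i+1}}$. We then take $X=\bigcup_i(C_i\setminus B_{m_i})$.

*The automaton.* A nondeterministic Büchi automaton reads $J$, guesses $X$ and the marks, and accepts if it guesses infinitely many marks. It stores columns $0,\dots,r$ and the last $2r+1$ columns, together with the guesses made on them. After reading column $n+r$, it checks for each $A$ in column $n$ that:

1. $T(J)$ and $J$ agree on $A$;
2. for all $i$, if $A\in C_i$ then $A\in D(C_i)$.

The second condition is vacuous if $m_{i+1}<n$. By $(4.1)$ it follows from the first if $m_i\ge n+r$. For the remaining $i$, the part of $C_i$ in the stored columns is determined by the stored guesses. Lemma 2.4(a) and formula (2.1) with $t=1$ then allow the check to be made in polynomial time.

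This automaton accepts exactly the stable fixed points. Its states have descriptions of polynomial length, so an accepting lasso can be guessed in polynomial space. Savitch's theorem gives the upper bound in (b).

The fixed points form a closed set, and whether $C$ is a trap of $J$ depends only on $J\cap C$. By $(3.1)$, the stable fixed points therefore form a $G_\delta$ set. Landweber [8] proved that every $\omega$-regular $G_\delta$ set is accepted by a deterministic Büchi automaton, which can be constructed effectively. This proves (a).

*The least model.* Let the automaton also guess a linear order on the stored atoms, extending it to each new column before the oldest one is discarded. Linear orders that agree on their common elements have a common extension. So these guesses extend to one linear order $\prec$ on $HB$.

The automaton checks in addition that each $A\in J$ heads a ground clause whose body atoms lie in $J$ and precede $A$. It also checks that, whenever $A\in J\cap C_i$, there is such a clause with body in $C_i$. As before, only the indices with $m_i<n+r$ and $m_{i+1}\ge n$ need attention.

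If the automaton accepts, induction along $\prec$ in the finite set $C_i$ gives $J\cap C_i\subseteq M$ for all $i$. Hence $J=M$, and $M$ is stable.

Conversely, let $M$ be stable. Choose $\prec$ so that atoms appearing earlier in the sequence $T^t(\emptyset)$ come first. For each $A\in M$, fix a ground clause with head $A$ whose body atoms appear strictly earlier. The closure of a trap under these bodies is finite and is again a trap. Using such closures as the sets $C_i$ gives an accepting run. This proves the upper bound in (c).

*Hardness.* We use the standard simulation of a deterministic Turing machine in polynomial space. A predicate $p_{i,\sigma}$ says that cell $i$ has content $\sigma$, which includes the state if the head is there. For every constant $a$, facts $p_{i,\sigma}(a)$ describe the initial configuration. The transitions give clauses
$$p_{i,\sigma}(fx)\leftarrow p_{i-1,\sigma_1}(x),\ p_{i,\sigma_2}(x),\ p_{i+1,\sigma_3}(x),$$
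with the missing neighbour omitted at the two ends. Add $h(fx)\leftarrow h(x)$, and add $h(fx)\leftarrow p_{i,\sigma}(x)$ for accepting $\sigma$.

The atoms of these predicates have the same values in all fixed points, and those in $B_n$ form a trap. Now add the clauses of example 3.2. If the machine accepts, there is a unique fixed point and it is stable. Otherwise no fixed point is stable. This proves hardness in (b) and (c). ∎

Up to auxiliary predicates, every language allowed by part (a) occurs.

**Theorem 4.4.** Let $P$ be a finite set of unary predicates, and let $K\subseteq(2^P)^\omega$ be accepted by a deterministic Büchi automaton. There is a covered unary program with one constant such that restriction to $P$ is a bijection from its stable fixed points onto $K$.

*Proof.* For $p\in P$, take a new predicate $\bar p$ and the clauses
$$p(x)\leftarrow p(x);\qquad \bar p(x)\leftarrow\bar p(x);\qquad e(x)\leftarrow p(x),\bar p(x).$$
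Use the states of the automaton as predicates, with the fact $q_0(a)$ for the initial state. For a transition from $q$ to $q'$ on $\sigma\subseteq P$, take the clause with head $q'(fx)$ and body consisting of $q(x)$, all $p(x)$ with $p\in\sigma$, and all $\bar p(x)$ with $p\notin\sigma$. Add $h(x)\leftarrow q(x)$ for accepting $q$, the clauses of example 3.2, and
$$e(fx)\leftarrow e(x);\qquad u(x)\leftarrow u(fx),e(x).$$

In a fixed point, the predicates $p,\bar p$ are arbitrary, and they determine $e$, $h$ and the states. The atoms of all these predicates in $B_n$ form a trap.

If some $e(f^ma)$ is true, all later ones are, and the last argument of example 3.2 shows that $u(f^ma)$ is unstable. Otherwise $u$ is empty, and each $u(f^na)$ can be added to a trap containing $e(f^na)$. In this case $h$ holds infinitely often iff each $\bar p$ is the complement of $p$ and the restriction to $P$ lies in $K$. Example 3.2 completes the proof. ∎

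For unary programs, the connection suggested in [9] becomes an equivalence. Example 3.1 shows that it fails with two function symbols.

**Corollary 4.5.** The least model $M$ of a covered unary program $\Pi$ is stable iff $\lim_nM(\Pi\cup F_n)=M$ for every sequence of finite sets $F_n$ of ground facts with $\lim_nF_n=\emptyset$. The limits are set-theoretic.

*Proof.* Always $M\subseteq M(\Pi\cup F_n)$. Let $M$ be stable, let $A\notin M$, and let $C$ be a trap containing $A$. Then $M\cup(HB\setminus C)$ is a model of $\Pi$ that omits $A$ and contains $F_n$ for large $n$. So $A\notin M(\Pi\cup F_n)$ for large $n$.

Conversely, assume the limit property. If $A\in M$, the atoms of a derivation of $A$ form a trap. If $A\notin M$, then for some $n$ the least model $I$ of $\Pi$ containing $HB\setminus B_n$ omits $A$. Otherwise finite sets $F_n\subseteq HB\setminus B_n$ would suffice to derive $A$ for every $n$. The set $HB\setminus I$ is then a trap containing $A$. ∎

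**Remark 4.6.** Monotonicity is essential in theorem 4.3. Kari [7] proved it undecidable whether a cellular automaton with neighbourhood $\{0,1\}$ and a spreading state $0$ is nilpotent, that is, whether some iterate is constantly $0$. Code its states by sets of predicates, with $\emptyset$ coding $0$ and unused codes read as $0$. With negation, covered unary clauses can apply the local rule to columns $n+1,n+2$ and put the result in column $n$. Column $0$ at time $t$ then depends only on the initial columns $t,\dots,2t$. So $\emptyset$ is stable iff the automaton is nilpotent.

## 5. The undecidability of stability in larger bases

We now develop example 3.1 into a reduction. One player will write a word on a stack, and the other will run a weighted automaton while erasing it. This scheme was used by Chatterjee and Velner [2], and weighted automata were used to check counter machines in [1]. Here the weights become delays. An arbitrary finite target hides any bounded delay, so our encoding must also tolerate every bounded error.

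A two-counter machine has an initial state and a finite set $\Delta$ of instructions, each leading from one state to another. An instruction $e$ changes the counters by integers $\delta_1(e),\delta_2(e)$ with $|\delta_1(e)|+|\delta_2(e)|\le1$. An instruction that changes neither counter may be a zero test of one of them.

For a path $e_1\cdots e_n$ from the initial state, put $c_i(k)=\sum_{j\le k}\delta_i(e_j)$ for $i=1,2$. The path is a *computation* if all $c_i(k)\ge0$, and $c_i(k)=0$ whenever $e_k$ tests counter $i$. It is undecidable whether a machine has computations of every length [10]. We also put $\delta_0(e)=0$ and $c_0(k)=1$.

Let $\Sigma=\Delta\cup\{b_0,b_1,b_2,\#\}$. Let $R$ be the regular language of words
$$w=w_0\,e_1\,w_1\cdots e_n\,w_n\,\#^z,\qquad w_k=b_0^{y_{k,0}}b_1^{y_{k,1}}b_2^{y_{k,2}},$$
where $n\ge0$, $e_1\cdots e_n$ is a path from the initial state, $y_{0,1}=y_{0,2}=0$, and $y_{k,i}=0$ whenever $e_k$ tests counter $i$. The *errors* of $w$ are the numbers $0$, $5y_{0,0}-|w|$, and, for $i=0,1,2$,
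$$E_{k,i}=2y_{k+1,i}-y_{k,i}-2\delta_i(e_{k+1})\,y_{k+1,0}\quad(0\le k<n),\qquad E_{n,i}=-y_{n,i}.$$
The block $w_k$ is meant to record the counters in a unit $y_{k,0}$ that is halved at each step.

**Lemma 5.1.**

(a) If the machine has computations of every length, then for every $u\ge1$ some word in $R$ of length $5u$ has all its errors in $[-4,4]$.

(b) Otherwise, for every $m$, only finitely many words in $R$ have all their errors in $[-m,m]$.

*Proof.* (a) Take a computation of length $n=u$, and put $y_{k,i}=\lfloor2^{-k}u\,c_i(k)\rfloor$. The blocks have total length at most $u\sum_{k\ge0}2^{-k}(k+1)=4u$, so we can pad the word to length $5u$. Then $5y_{0,0}-|w|=0$. For $k<n$, the error $E_{k,i}$ vanishes before rounding, and rounding changes it by less than $4$. Finally, $y_{n,i}\le2^{-u}u^2<2$.

(b) Suppose that there is no computation of length $H$, and that all errors of $w$ lie in $[-m,m]$. Put $u=y_{0,0}$ and $\eta_{k,i}=y_{k,i}-2^{-k}u\,c_i(k)$. Then $\eta_{0,i}=0$, and for $k<n$,
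$$2\eta_{k+1,i}=\eta_{k,i}+2\delta_i(e_{k+1})\,\eta_{k+1,0}+E_{k,i}.$$
Induction gives first $|\eta_{k,0}|\le m$ and then $|\eta_{k,i}|\le3m$.

Suppose that $u>3m2^H$. For $k\le\min(n,H)$ we have $2^{-k}u>3m$. Hence $y_{k,i}\ge0$ implies $c_i(k)\ge0$, and $y_{k,i}=0$ implies $c_i(k)=0$. The first $\min(n,H)$ instructions therefore form a computation, so $n<H$. But then $y_{n,0}\ge2^{-n}u-m>m$, which contradicts $|E_{n,0}|\le m$.

Thus $u\le3m2^H$, and $|w|\le5u+m$ is bounded. ∎

**Lemma 5.2.** One can construct a nondeterministic finite automaton over $\Sigma$, with integer weights in $[-2,4]$ and a transition from every state on every letter, such that the total weights of its runs on any $w\in R$ are exactly the errors of $w$.

*Proof.* The states are listed in the table, where $i\in\{0,1,2\}$ and $e'\in\Delta$. The initial states are *wait*, *first* and the $\langle i\rangle$. A letter $c\notin\Delta$ leaves the state unchanged. Square brackets denote truth values in $\{0,1\}$.

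| State | Weight of $c\notin\Delta$ | Next state on $e\in\Delta$ | Weight of $e$ |
|---|---|---|---|
| *wait* | $0$ | *wait* or any $\langle i\rangle$ | $0$ |
| $\langle i\rangle$ | $-[c=b_i]$ | $\langle i,e\rangle$ | $0$ |
| $\langle i,e'\rangle$ | $2[c=b_i]-2\delta_i(e')[c=b_0]$ | *done* | $0$ |
| *done* | $0$ | *done* | $0$ |
| *first* | $5[c=b_0]-1$ | *rest* | $-1$ |
| *rest* | $-1$ | *rest* | $-1$ |

The run staying in *wait* has weight $0$. The run starting in *first* has weight $5y_{0,0}-|w|$. The run entering $\langle i\rangle$ just before $w_k$ has weight $E_{k,i}$. There are no other runs. ∎

**Theorem 5.3.** Fix constants and function symbols that include two unary function symbols or one of arity at least two. Consider covered programs with unary predicates, one variable per clause and no facts. It is undecidable whether the least model of such a program is stable, and also whether it has a stable fixed point.

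*Proof.* Add a letter $\ell$ to $\Sigma$ and number the letters. If $f,f'$ are distinct unary symbols, represent the $j$th letter $c$ by the term $cx=f^jf'x$. If $f$ has arity at least two, use $cx=f(v_j,\dots,v_j,x)$ with distinct ground terms $v_j$. In both cases the terms for different letters have no common instance. Prefixing a letter increases depth by at least one and by at most a constant.

Take a finite automaton for the reversal of $R$, with initial state $q_0$, in which an accepting state can be reached from every state. For each state $q$, the program has one clause with head $\mathit{write}_q(x)$. Its body contains $\mathit{write}_{q'}(cx)$ for every transition from $q$ to $q'$ on $c$, and contains $\mathit{check}(x)$ if $q$ is accepting.

The other clauses are as follows, where $s,s'$ are states of the automaton of lemma 5.2:
$$\begin{array}{ll}
\mathit{start}(x)\leftarrow \mathit{write}_{q_0}(\ell x),&\\
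\mathit{check}(x)\leftarrow \mathit{read}_{s,0}(x)&\text{for initial }s,\\
\mathit{read}_{s,0}(cx)\leftarrow \mathit{read}_{s',\lambda+2}(x)&\text{for each transition from }s\text{ to }s'\text{ on }c\text{ of weight }\lambda,\\
\mathit{read}_{s,j}(x)\leftarrow \mathit{read}_{s,j-1}(x)&\text{for }1\le j\le6,\\
\mathit{read}_{s,0}(\ell x)\leftarrow \mathit{start}(\ell x).&
\end{array}$$
All bodies are nonempty, so $M=\emptyset$.

In a play from $\mathit{start}(v)$, Prover can always move, and $v$ remains a subterm of the current atom. Refuter either writes forever or reaches $\mathit{check}(w\ell v)$ for a word $w\in R$ of her choice. Prover then chooses a run on $w$, in which a transition of weight $\lambda$ takes $\lambda+3$ rounds. If the run has total weight $E$, the play reaches $\mathit{start}(\ell v)$ after exactly
$$4|w|+4+E\tag{5.1}$$
rounds in all.

From an arbitrary atom, Refuter can finish any writing by a shortest route. This forces, in a bounded number of rounds, either a *start* atom or an atom that heads no ground clause.

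*Case 1: the machine has computations of every length.* Given $t$, choose $u\ge1$ with $|20u-t|\le20$. From $\mathit{start}(v)$, let Refuter write the word of lemma 5.1(a). Whatever Prover does, (5.1) differs from $t$ by at most $28$. The atom at time $t$ is therefore within $28$ rounds of $\mathit{start}(\ell v)$, and its depth is bounded independently of $t$. So every *start* atom is $\emptyset$-stable. By the preceding paragraph every atom is, and $M$ is stable.

*Case 2: the lengths of computations are bounded.* Fix $m$, and take as target the atoms whose argument has depth at most $m$. We show by downward induction on $j\le m+1$ that there is $t_j$ such that Prover wins the $t$-round game from $\mathit{start}(\ell^ja)$ for all $t\ge t_j$. We can take $t_{m+1}=0$.

Given $t_{j+1}$, put $m'=\max(t_{j+1},7m+7)$. By lemma 5.1(b), we can choose $t_j>m$ so that $t_j>4|w|+4+m'$ for every $w\in R$ whose errors all lie in $[-2m',2m']$. Let $t\ge t_j$.

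If Refuter is still writing at time $t$, the argument has depth at least $t$, and Prover wins. Otherwise she has completed some $w\in R$. This word has an error $E$ for which (5.1) differs from $t$ by more than $m'$. If it had none, then, since $0$ is an error, all its errors would lie in $[-2m',2m']$ and we would have $t\le4|w|+4+m'$. This contradicts the choice of $t_j$.

Prover follows a run of weight $E$. If (5.1) is less than $t-m'$, he reaches $\mathit{start}(\ell^{j+1}a)$ with more than $t_{j+1}$ rounds left, and wins by induction. If it exceeds $t+m'$, then more than $m$ letters of $w$ remain at time $t$, because with at most $m$ letters left the next *start* atom is at most $7m+7$ rounds away. Again he wins.

This completes the induction. Since $m$ was arbitrary, $\mathit{start}(a)$ is not $\emptyset$-stable, and $M$ is unstable.

Finally, no nonempty fixed point $J$ is stable in either case. Every atom of $J$ heads a ground clause with body in $J$. Following such clauses, and finishing any writing by a shortest route, we find an atom $\mathit{start}(v)\in J$. Let $G$ be finite. Since $b_0^{t-1}\in R$, the relation $\mathit{start}(v)\in T^t(J\cap G)$, for $t\ge1$, requires some atom $\mathit{write}_q(b_0^{t-1}\ell v)$ to lie in $G$. This fails for large $t$, although $J\cap G$ agrees with $J$ on $G$.

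Both questions therefore have a positive answer exactly in case 1. ∎

The remaining case follows easily from a known result.

**Proposition 5.4.** Both problems are undecidable for covered programs with one unary function symbol and binary predicates.

*Proof.* A Fractran program is a list of positive fractions $\alpha_i/\beta_i$ in lowest terms. A step multiplies a positive integer by the first fraction that gives an integer, and the program halts if there is none. It is undecidable whether a Fractran program halts on every positive integer [4].

Multiply all numerators by a prime dividing no numerator or denominator. This does not affect halting, and it makes every infinite computation unbounded. Put $\beta=\prod_i\beta_i$, and take the following clauses, for $0\le j<\beta$ and all $i$:
$$\begin{array}{ll}
p_j(fx,y)\leftarrow p_{(j+1)\bmod\beta}(x,fy),&\\
p_j(a,y)\leftarrow q_i(a,y)&\text{if }i\text{ is least with }\beta_i\mid j,\\
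q_i(x,f^{\beta_i}y)\leftarrow q_i(f^{\alpha_i}x,y),&\\
q_i(fx,a)\leftarrow p_0(fx,a).&
\end{array}$$
Each atom has at most one successor in the dependency graph. Its path either ends or reaches some $p_0(f^na,a)$ with $n\ge1$, after which it simulates the Fractran computation on $n$.

If all computations halt, every such path is finite and is a trap of $M=\emptyset$. So $M$ is stable. Otherwise some path $A_0,A_1,\dots$ contains infinitely many different atoms. Since $A_0\in T^t(I)$ iff $A_t\in I$, no fixed point is stable. ∎

**Theorem 5.5.** Fix a finite nonempty set of constants, a finite set of function symbols, and a bound $k\ge1$ on the arity of predicates. For finite covered Horn programs, the problems whether the least model is stable and whether some fixed point is stable are:

- trivial, if there is no function symbol;
- PSPACE-complete, if there is exactly one function symbol, it is unary, and $k=1$;
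- undecidable in every other case.

*Proof.* Without function symbols, $HB$ is finite and is a trap of every fixed point. The other cases are theorems 4.3 and 5.3 and proposition 5.4. ∎

## 6. Conclusion

We have determined the bases over which the stability of the least Herbrand model, and the existence of a stable fixed point, are decidable for finite covered Horn programs. With one unary function symbol and unary predicates, stability always has finite certificates. The stable fixed points are then recognized by an automaton, and stability of the least model is equivalent to a limit property. With a second function symbol, stability can depend on the exact lengths of derivations, and this is enough to encode counter machines.

We have not treated unary programs with body variables that are absent from the head, for which $T$ may be discontinuous. We also leave open the exact degree of undecidability in theorem 5.3.
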